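\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,booktabs,natbib}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tO}{\tilde O}
\newcommand{\uy}{\underline{y}}

\title{Pricing with Contextual Elasticity and Unknown Demand:\\
Optimal Regret Exponents through Quantiles}
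\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual pricing from purchase feedback when the features change the shape of the demand curve and this shape is unknown. We assume that valuations are bounded and that each conditional quantile is a linear function of the context, or a ratio of two linear functions with a well-conditioned denominator. This covers additive noise, contextual elasticity, location--scale valuations and general linear quantile regression. We give a polynomial-time algorithm with regret $\tO(\mathrm{poly}(d)\,T^{2/3})$ against adaptively chosen contexts. The demand curves may have arbitrary jumps and flat stretches. The exponent $2/3$ cannot be improved even without contexts, and the previous best exponent for arbitrary noise and adversarial contexts was $3/4$, even when the noise is additive. For heteroscedastic valuations we also obtain the optimal exponents $\frac{\beta+1}{2\beta+1}$ for an unknown $\beta$-smooth link and $\frac12$ for a known smooth link. The main tool is a stochastic ellipsoid method that keeps valid confidence intervals for a quantile without any margin condition.
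\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who offers a stream of different products must learn from sales alone how demand depends on price and features. The usual formulation is the following.

\fbox{\parbox{0.96\textwidth}{\small In each round $t=1,\dots,T$:
\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item An adversary who has seen the past selects a context $x_t\in\R^d$.
\item The seller observes $x_t$ and posts a price $p_t$.
\item A customer draws a private valuation $y_t$ from a law that depends on $x_t$.
\item The seller observes $D_t=\ind[p_t\le y_t]$ and earns $p_tD_t$.
\end{enumerate}}}

Most of the theory concerns the additive model
\begin{equation}\label{eq:add}
y_t=x_t^\top\theta+N_t
\end{equation}
with i.i.d.\ noise $N_t$. The survival function of $N_t$ is called the \emph{link}. In \eqref{eq:add}, features only translate the demand curve. To let them affect price sensitivity too, \citet{xw24} proposed the contextual elasticity model
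\begin{equation}\label{eq:frac}
y_t=\frac{x_t^\top\theta+N_t}{x_t^\top\eta},
\end{equation}
and obtained $\tO(\sqrt{dT})$ regret when the link is known and log-concave. Their paper leaves two questions open. One is how to price when the link is unknown. The other is the minimax regret of the location--scale model
\begin{equation}\label{eq:ls}
y_t=x_t^\top\theta+(x_t^\top\eta)N_t,\qquad x_t^\top\eta\ge0,
\end{equation}
whose log-likelihood is not concave.

The first question matters because the link is the demand curve itself, which a seller rarely knows. Without contexts, an unknown curve costs $\tilde\Theta(T^{2/3})$ regret \citep{kl03}. A long line of work asks whether contexts make this exponent worse. For \eqref{eq:add} they do not if the link is Lipschitz \citep{tullii24}, or if the contexts are i.i.d.\ and well conditioned \citep{xw26}. With neither condition, the best bound we know of is $\tO(T^{3/4})$, obtained in exponential time \citep{xw22}. We know of no rate-optimal result for \eqref{eq:frac} or \eqref{eq:ls} with an unknown link.

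\textbf{Our model.} Let $q_s(x)$ be the highest price at which product $x$ sells with probability at least $s$. We call $s$ a \emph{level}, and assume that for every level there are unknown vectors $\theta_s,\eta_s\in\R^d$ with
\begin{equation}\label{eq:model}
q_s(x)=\frac{x^\top\theta_s}{x^\top\eta_s}.
\end{equation}
The vectors need not be continuous in $s$. Models \eqref{eq:add}--\eqref{eq:ls} have this form for every link. When the denominator is $1$, \eqref{eq:model} is the \emph{linear quantile model} of \citet{kb78}. It has $d$ unknown functions instead of one, so the skewness and the number of modes of the valuation may also change with $x$.

\subsection{Contributions}
\begin{enumerate}[leftmargin=*]
\item We give an algorithm, Pricing with Quantiles (PwQ), with $\tO(\mathrm{poly}(d)\,T^{2/3})$ regret in model \eqref{eq:model} (Theorem~\ref{thm:main}). It allows adaptive adversarial contexts, needs no regularity of the demand curves, and uses $O(d^2T^{1/3})$ arithmetic operations per round.
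\item We obtain regret $\tO(d^2T^{\frac{\beta+1}{2\beta+1}})$ in \eqref{eq:frac} and \eqref{eq:ls} when the unknown link is $\beta$-smooth, and $\tO(d^2\sqrt T)$ when a smooth link is known (Theorem~\ref{thm:smooth}). The first bound extends to smooth linear quantile models.
\item All three exponents are optimal (Theorem~\ref{thm:lower}). For bounded valuations, this settles the dependence on $T$ in both questions above. We also show that regret $\Omega(T^{3/4})$ is unavoidable in dimension three if the denominators in \eqref{eq:model} may range over a polynomially large interval.
\end{enumerate}
Our upper and lower bounds do not match in $d$. Section~\ref{sec:discussion} discusses this gap and the boundedness assumption.

\subsection{Technical Novelty}
The rate-optimal methods for \eqref{eq:add} cited above estimate the mean valuation from uniformly random prices, subtract it, and learn one residual distribution. Model \eqref{eq:model} has no common residual distribution. Treating it as a generic contextual bandit also falls short. With $K$ prices and $K$ quantiles of dimension $d$, the usual bound is $\sqrt{K\cdot Kd\cdot T}+T/K$, which is at best $T^{3/4}$. We instead learn each quantile separately, using two ideas.

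\textbf{Confidence intervals without a margin.} The mean of $D_t-s$ tells us on which side of $q_s(x_t)$ the price lies. Its size is unknown and may be zero, so there is no known curvature on which to base a Newton step. We randomize between two prices around the current estimate and use the response to update the curvature matrix, with either sign. One potential function shows that the resulting ellipsoid always contains the true parameter. It also shows that over $i$ updates the demand at the probed prices deviates from $s$ by $\tO(d\sqrt i)$ in total.

\textbf{Paying for flat stretches.} Where demand is flat, a confidence interval may never shrink, and probing it loses revenue. We show that just below the optimistic level there is always either a level that is cheap to probe, or two adjacent levels whose probes are out of order. In the second case, monotonicity of demand guarantees progress, although we never observe its amount. Such a probe is expensive only if it makes much progress or lies near a long flat stretch. A maximal inequality shows that few levels lie near long flat stretches.

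\section{Related Works}\label{sec:related}

\paragraph{Contextual Pricing.}
With a known log-concave link, \eqref{eq:add} admits logarithmic regret \citep{jn19,xw21}. \citet{bk21} and \citet{xw24} allow feature-dependent elasticity, again with a known link. For unknown links, early results include \citet{shah19}, \citet{fan24} and \citet{luo22}. \citet{gong24} allow general mean functions under i.i.d.\ contexts, and \citet{fan26} obtain faster rates when revenue is strongly unimodal. \citet{zou26} let the scale of an unknown noise depend on a finite system state. Table~\ref{tab:compare} lists the results closest to ours. Among them, \citet{gong26} attain the optimal smooth exponent for \eqref{eq:add}. They also allow non-monotone purchase quantities, which we do not.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Work & Model & Link or demand & Contexts & Regret\\
\midrule
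\citet{xw24} & \eqref{eq:frac} & known, log-concave & adversarial & $T^{1/2}$\\
\citet{xw22} & \eqref{eq:add} & unknown, arbitrary & adversarial & $T^{3/4}$\\
\citet{tullii24} & \eqref{eq:add} & unknown, Lipschitz & adversarial & $T^{2/3}$\\
\citet{xw26} & \eqref{eq:add} & unknown, arbitrary & i.i.d., full rank & $T^{2/3}$\\
\citet{gong26} & \eqref{eq:add} & unknown, $\beta$-smooth & adversarial & $T^{(\beta+1)/(2\beta+1)}$\\
\midrule
Theorem~\ref{thm:main} & \eqref{eq:add}--\eqref{eq:model} & unknown, arbitrary & adversarial & $T^{2/3}$\\
Theorem~\ref{thm:smooth} & \eqref{eq:add}--\eqref{eq:model}$^*$ & unknown, $\beta$-smooth & adversarial & $T^{(\beta+1)/(2\beta+1)}$\\
Theorem~\ref{thm:smooth} & \eqref{eq:add}--\eqref{eq:ls} & known, smooth & adversarial & $T^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Dependence of regret on $T$, up to logarithms. All rows but the first assume bounded valuations. $^*$With $\eta_s$ independent of $s$.}
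\label{tab:compare}
\end{table}

\paragraph{Heteroscedasticity and Quantiles.}
Linear quantiles are a standard model of heteroscedasticity \citep{kb78}. Their offline estimation from binary responses was studied by \citet{manski85} and \citet{kordas06}. Writing revenue as a function of the sale probability is classical in auction theory \citep{br89}.

\paragraph{Noisy Search and Second-Order Methods.}
Locating one quantile from binary responses goes back to \citet{rm51}, and \citet{venter67} estimates the unknown slope from two-sided probes. \citet{kk07} and \citet{gp23} treat the discrete problem assuming only monotonicity. Our search routine draws on the shallow-cut ellipsoid method \citep{gls88}, which \citet{cohen20} brought to pricing, and on the online Newton step \citep{hak07}, which \citet{xw24} combine with a random price perturbation. Newton steps with indefinite curvature estimates, analyzed up to a stopping time, appear in bandit convex optimization \citep{lg23}.

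\section{Problem Setup}\label{sec:setup}

\subsection{Notations}
We write $\|v\|$ for the Euclidean norm, $\|v\|_A=\sqrt{v^\top Av}$, and $[u;v]$ for stacked vectors. The horizon $T\ge2$ is known. Contexts belong to a compact subset $\cX$ of the unit ball, which the seller need not know. The adversary may use the true model and everything that happened before round $t$ to choose $x_t$. The demand curve at $x$ is $S_x(p)=\P[y\ge p\mid x]$. Our upper bounds use only that $D_t\in[0,1]$ has mean $S_{x_t}(p_t)$ given everything before it, so fractional demand is allowed. The notation $\tO$ hides powers of $\log(RT)$, with $R$ as in Assumption~\ref{as:model}.

\subsection{Definitions}
\begin{definition}[quantiles]
For $s\in(0,1]$ let $q_s(x)=\max\{p:S_x(p)\ge s\}$. Since $S_x$ is non-increasing and left-continuous,
\begin{equation}\label{eq:galois}
S_x(p)\ge s\iff p\le q_s(x).
\end{equation}
\end{definition}

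\begin{definition}[revenue and regret]
Prices have a known floor $\uy\in[-1,0]$. To \emph{post} a number $p$ means to charge $p_t=\max\{p,\uy\}$. Let $\Rev(x,p)=\max\{p,\uy\}S_x(p)$ and $\OPT(x)=\sup_p\Rev(x,p)$. The regret is
\[
\Reg=\E\sum_{t=1}^T\big(\OPT(x_t)-p_tD_t\big).
\]
\end{definition}

\begin{definition}[smoothness]
Let $\beta\ge1$ and $r=\lceil\beta\rceil$. A function $f$ is \emph{$(\beta,H)$-smooth} on an interval if $f,\dots,f^{(r-1)}$ are bounded by $H$ there and $|f^{(r-1)}(u)-f^{(r-1)}(v)|\le H|u-v|^{\beta-r+1}$. Such a function is $H$-Lipschitz.
\end{definition}

\subsection{Assumptions}
\begin{assumption}[bounded valuations]\label{as:bounded}
Valuations lie in $[\uy,1]$.
\end{assumption}
The standard case is $\uy=0$, where all prices are nonnegative. The case $\uy=-1$ is the setting of \citet{tullii24}. Raising a price to the floor does not change demand, and the regret of one round is at most $2$.

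\begin{assumption}[linear-fractional quantiles]\label{as:model}
There are known $R,\kappa\ge1$ such that, for all $s\in(0,1]$ and $x\in\cX$, equation \eqref{eq:model} holds with $\|[\theta_s;\eta_s]\|\le R$ and $1\le x^\top\eta_s\le\kappa$.
\end{assumption}

To embed the earlier models, append a constant feature and rescale, so that $x^\top e=1$ on $\cX$ for some vector $e$. Let $z(s)=\max\{v:\P[N_t\ge v]\ge s\}$. Then \eqref{eq:add} and \eqref{eq:ls} have $\eta_s=e$ and $\kappa=1$, with $\theta_s=\theta+z(s)e$ and $\theta_s=\theta+z(s)\eta$ respectively. In \eqref{eq:frac}, suppose that $x^\top\eta\in[1/\kappa,1]$, as \citet{xw24} do, and take $\theta_s=\kappa(\theta+z(s)e)$ and $\eta_s=\kappa\eta$. In all three models $q_s(x)=\mu(x)+\sigma(x)z(s)$ for a location $\mu(x)$ and a scale $\sigma(x)\ge0$.

Our algorithm is tuned with a number $\Lambda\ge1$ such that
\begin{equation}\label{eq:Lambda}
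\sum_{k=1}^{K-1}\ \sup_{x\in\cX}\big(q_{s_k}(x)-q_{s_{k+1}}(x)\big)\le\Lambda
\qquad\text{whenever }0<s_1<\dots<s_K\le1 .
\end{equation}
This is not a further assumption, as the next lemma shows (proof in Appendix~\ref{app:basic}).

\begin{lemma}[total variation of the quantiles]\label{lem:Lambda}
Under Assumptions~\ref{as:bounded} and~\ref{as:model}, \eqref{eq:Lambda} holds with $\Lambda=2\kappa^2d^2$. It holds with $\Lambda=2d$ if $\eta_s$ does not depend on $s$, and with $\Lambda=2$ in models \eqref{eq:add}--\eqref{eq:ls}.
\end{lemma}

The last assumption is used only for the faster rates in Section~\ref{sec:smooth}.

\begin{assumption}[smoothness near optimal levels]\label{as:smooth}
The vector $\eta_s$ does not depend on $s$, and $\beta,H\ge1$ are known. Call a level $s$ \emph{regular} if $[s-1/H,s+1/H]\subset(0,1)$ and, for every $x\in\cX$, the map $\tau\mapsto q_\tau(x)$ is $(\beta,H)$-smooth on this interval. Each $x\in\cX$ has a regular level $s^*$ with $\OPT(x)=s^*q_{s^*}(x)$.
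\end{assumption}

\section{Main Results}\label{sec:results}
We describe the algorithm, bound its regret, and then turn to smooth demand and to lower bounds.

\subsection{Algorithm}\label{sec:alg}
The building block is the Signed Newton Step (SNS), shown in Algorithm~\ref{alg:sns}. It searches for a hidden vector $\omega^*\in\R^n$. Given vectors $a$ and $b$, it quotes a center $c$ and a width $w$ for the ratio $a^\top\omega^*/b^\top\omega^*$. It learns from a response observed at one of the two \emph{probes} $c\pm w/B$. Its constants are
\begin{equation}\label{eq:const}
L=\ln(1+36R^2T^3),\qquad B=20\kappa nL,\qquad \alpha(i)=\frac1{40L\sqrt i}.
\end{equation}

\begin{algorithm}[t]
\caption{Signed Newton Step (SNS)}\label{alg:sns}
\begin{algorithmic}[1]
\STATE \textbf{State:} $\omega\in\R^n$ and $A\succ0$, initially $\omega=0$ and $A=I/(4R^2)$.
\STATE \textbf{Quote}$(a,b)$, which leaves the state unchanged:
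\STATE \quad Let $\tilde\omega$ be the $\|\cdot\|_A$-projection of $\omega$ onto $\{v:|a^\top v|\le2b^\top v\}$.
\STATE \quad Set $c=a^\top\tilde\omega/b^\top\tilde\omega$ (with $0/0=0$), $\phi=a-cb$ and $w=\|\phi\|_{A^{-1}}$. Return $(c,w)$.
\STATE \textbf{Update}$(\alpha,\xi,g)$, for a quote, a step $\alpha$, a sign $\xi$ and a response $g$ at $c+\xi w/B$:
\STATE \quad $\omega\leftarrow\tilde\omega+\alpha g\,A^{-1}\phi/w$, and then $A\leftarrow A-\alpha\xi g\,\phi\phi^\top/w^2$.
\end{algorithmic}
\end{algorithm}

PwQ (Algorithm~\ref{alg:pwq}) runs one copy of SNS, with $n=2d$, for each level $s_k=k/K$, $k=1,\dots,K$. Its parameters are
\[
K=\Big\lceil\big(T/(B^2\Lambda)\big)^{1/3}\Big\rceil,\qquad m=1+\lceil B\ln(3K)\rceil .
\]

\begin{algorithm}[t]
\caption{Pricing with Quantiles (PwQ)}\label{alg:pwq}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE From each copy $k$ get $(c_k,w_k)=\textbf{Quote}([x_t;0],[0;x_t])$. Let $p_k^\pm=c_k\pm w_k/B$.
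\STATE Let $U_k=\min\{1,\min_{j\le k}(c_j+w_j)\}$. Choose $k^*$ maximizing $s_kU_k$.
\STATE Let $P=U_{k^*}$ and $J=\{k^*-m,\dots,k^*\}$. Draw a uniform sign $\xi$.
\IF{$k^*\le m$}
\STATE \emph{Idle round.} Post $0$.
\ELSIF{some $j\in J$ has $w_j\le1/K$}
\STATE \emph{Safe round.} Take the least such $j$ and post $\max\{0,c_j-w_j\}$.
\ELSIF{some $j\in J$ has $p_j^-\ge P-1/K$}
\STATE \emph{Single probe.} Take the least such $j$ and post $p_j^\xi$.
\STATE If this is the $i$-th single probe of $j$, run $\textbf{Update}(\alpha(i),\xi,D_t-s_j)$ on copy $j$.
\ELSE
\STATE \emph{Paired probe.} Take the least $j$ with $j-1,j\in J$ and $p_{j-1}^-\le p_j^+$.
\STATE Draw $k'$ uniformly from $\{j-1,j\}$ and post $p_{k'}^\xi$.
\STATE If this is the $i$-th probe of this pair, run $\textbf{Update}(\alpha(i),\xi,\ind[k'=k](D_t-s_k))$ on both copies $k\in\{j-1,j\}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

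\subsubsection{Highlights}
\textbf{Measured curvature.} The mean of $-\xi g$ is half the drop in expected response between the two probes. Thus $A$ tends to grow where the demand curve falls and has no drift where it is flat. No bound on the slope is supplied in either direction.

\textbf{Choice of level.} The number $s_{k^*}P$ is an optimistic estimate of the best revenue. Replacing $k^*$ by any $j\in J$ changes it by at most $m/K$. PwQ uses this freedom to find a probe that is either cheap or certain to be informative.

\textbf{Computation.} The projection is onto two halfspaces, and $A^{-1}$ is maintained by rank-one updates. A round therefore takes $O(Kd^2)$ arithmetic operations.

\subsection{Regret Upper Bound}\label{sec:upper}
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:bounded} and~\ref{as:model}, against any adaptive adversary, PwQ satisfies
\[
\Reg=O\big(L^3B^{5/3}\Lambda^{1/3}T^{2/3}\big)=\tO\big((\kappa d)^{5/3}\Lambda^{1/3}T^{2/3}\big).
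\]
With $\Lambda$ from Lemma~\ref{lem:Lambda}, this is $\tO((\kappa d)^{5/3}T^{2/3})$ in models \eqref{eq:add}--\eqref{eq:ls} with an arbitrary unknown link, $\tO(d^2T^{2/3})$ in the linear quantile model, and $\tO((\kappa d)^{7/3}T^{2/3})$ in general.
\end{theorem}

\begin{proof}
We establish the bound
\begin{equation}\label{eq:roadmap}
\Reg\le\underbrace{\frac{(m+4)T}{K}}_{\text{choice of level}}
+\underbrace{80BL\sqrt{KT}}_{\text{single probes}}
+\underbrace{O(B^3L^3\Lambda K^2)}_{\text{paired probes}}+2
\end{equation}
through three lemmas, proved in Appendices~\ref{app:sns}--\ref{app:flat}.

The first concerns one copy of SNS. Fix $\omega^*$ with $\|\omega^*\|\le R$. A query $(a,b)$ is \emph{admissible} if $\|a\|,\|b\|\le1$, $b^\top\omega^*\in[1,\kappa]$, and its \emph{target} $\bar q=a^\top\omega^*/b^\top\omega^*$ lies in $[-2,2]$. An update is \emph{admissible} if the following hold conditionally on the past.
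\begin{enumerate}[label=(U\arabic*),itemsep=0pt]
\item The query and the step $\alpha\ge0$ are determined, the query is admissible, and $w\ge1/T$.
\item The sign $\xi$ is uniform, $|g|\le1$, and $\E[g\mid\xi]=\gamma(c+\xi w/B)$ for a non-increasing function $\gamma$.
\item There is $q$ with $|q-\bar q|\le w/(2B)$ such that $\gamma\ge0$ on $(-\infty,q]$ and $\gamma\le0$ on $(q,\infty)$.
\end{enumerate}
The function $\gamma$ may change arbitrarily between updates. The \emph{signal} of the update is
\[
\Delta=\tfrac12\big(|\gamma(c-w/B)|+|\gamma(c+w/B)|\big).
\]

\begin{lemma}[search without a margin]\label{lem:sns}
Suppose that SNS makes at most $T$ updates, all admissible, and that their steps always satisfy $\sum\alpha^2\le1/(512L)$. With probability at least $1-T^{-3}$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item at all times, every admissible query satisfies $|\bar q-c|\le w$;
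\item $\sum\alpha\Delta\le2B$, where the sum is over all updates.
\end{enumerate}
\end{lemma}

Part (i) justifies optimism, and part (ii) pays for the single probes. For a round of PwQ, put
\[
\Delta_k=\tfrac12\big(|S_{x_t}(p_k^-)-s_k|+|S_{x_t}(p_k^+)-s_k|\big).
\]
The second lemma shows that paired probes are well defined and always carry a signal. With Lemma~\ref{lem:sns}(ii), this limits how often they can occur.

\begin{lemma}[cheap or informative]\label{lem:pair}
Whenever PwQ reaches its last branch, the required index $j$ exists, and $\Delta_{j-1}+\Delta_j\ge1/(2K)$.
\end{lemma}

The cost of a paired probe is governed by its width. The third lemma converts width into signal, at a rate that is small on average over the levels.

\begin{lemma}[flat stretches]\label{lem:flat}
There are numbers $M_1,\dots,M_K\ge0$, depending only on the model and $K$, such that $\sum_kM_k\le6(\Lambda+4)(1+\ln K)$ and, in every round and for every $k$,
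\[
\min\{2,2w_k\}\le BM_k(2K\Delta_k+1).
\]
\end{lemma}

Appendix~\ref{app:main} combines these lemmas into \eqref{eq:roadmap}. If $T\ge B^2\Lambda$, then $K$ is within a factor $2$ of $(T/(B^2\Lambda))^{1/3}$. As $m=O(BL)$, every term of \eqref{eq:roadmap} is then $O(L^3B^{5/3}\Lambda^{1/3}T^{2/3})$. If $T<B^2\Lambda$, the trivial bound $2T\le2(B^2\Lambda)^{1/3}T^{2/3}$ suffices.
\end{proof}

\subsection{Smooth and Known Links}\label{sec:smooth}
When quantiles vary smoothly with the level, one copy of SNS can serve a whole interval of levels. This gives faster rates without any concavity or unimodality of the revenue.

Call an instance of \eqref{eq:add}, \eqref{eq:frac} or \eqref{eq:ls} a \emph{smooth-link instance} if, for known $\beta>1$ and $H_0\ge1$, the link is $(\beta,H_0)$-smooth on $\R$, and $\sigma(x)\in[1/H_0,H_0]$ and $\OPT(x)\ge1/H_0$ for all $x\in\cX$. The noise density may vanish.

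\begin{theorem}\label{thm:smooth}
Under Assumptions~\ref{as:bounded} and~\ref{as:model}, polynomial-time algorithms achieve the following against any adaptive adversary. The hidden constants depend on $\beta$ and on $H$ or $H_0$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Under Assumption~\ref{as:smooth}, $\Reg=\tO\big(\kappa^2d^2T^{\frac{\beta+1}{2\beta+1}}\big)$. This includes all smooth-link instances with an unknown link.
\item On smooth-link instances with a known link, $\Reg=\tO(\kappa^2d^2\sqrt T)$.
\end{enumerate}
\end{theorem}

Smoothness is assumed only near optimal levels, so some copies may be badly misspecified. The algorithm compares the revenue that each copy promises with the revenue it earns, and retires those that fall too far behind. Appendix~\ref{app:smooth} gives the algorithm and the proof.

\subsection{Lower Bounds}\label{sec:lower}
\begin{theorem}\label{thm:lower}
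The following hold for every algorithm, with valuations in $[0,1]$, binary demand and a context sequence fixed in advance.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For $\beta\ge1$ and $T\ge d$, some linear quantile instance with $R=\sqrt{2d}$ forces
\[
\Reg=\Omega\big(d^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\big).
\]
It satisfies Assumption~\ref{as:smooth}, with $H$ and the hidden constant depending only on $\beta$. For $d=1$ it is an instance of each of \eqref{eq:add}--\eqref{eq:ls}, and a smooth-link instance if $\beta>1$.
\item There is a fixed, known link for which some smooth-link instance forces $\Reg=\Omega(\sqrt T)$.
\item For large $T$, some instance of Assumption~\ref{as:model} with $d=3$, $\Lambda=2$ and $\kappa=R=T^3$ forces $\Reg=\Omega(T^{3/4})$.
\end{enumerate}
\end{theorem}

Part (i) uses the construction of \citet{kl03} and \citet{wcs21}, repeated on $d$ orthogonal contexts as in \citet{xw24}. Part (ii) is a standard two-point argument. We include both to verify that the hard instances meet our assumptions. Part (iii) shows that the dependence on $\kappa$ in Theorem~\ref{thm:main} cannot be polylogarithmic. In particular, the exponent $2/3$ does not follow from the fact that each quantile has few parameters. The proofs are in Appendix~\ref{app:lower}.

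\section{Discussion}\label{sec:discussion}
\textbf{Dependence on the dimension.} For linear quantiles, the minimax regret lies between $d^{1/3}T^{2/3}$ and $d^2T^{2/3}$, up to logarithms. We have not closed this gap. For additive Lipschitz noise, the factor $d^{2/3}$ of \citet{tullii24} is better than our $d^{5/3}$. One source of loss is that SNS, like the shallow-cut ellipsoid method, can probe only within about a $1/d$ fraction of its confidence interval.

\textbf{Valuations below the price floor.} PwQ needs to probe both sides of a quantile, which Assumption~\ref{as:bounded} guarantees. We prove nothing when valuations can fall below every permitted price, as with Gaussian noise and nonnegative prices. The known-link theorem of \citet{xw24} covers that case and has a better dependence on $d$, so Theorem~\ref{thm:smooth}(ii) does not subsume it.

\section{Conclusion}
If the quantiles of a bounded valuation are linear or well-conditioned linear-fractional functions of the features, contextual pricing has the same regret exponent as pricing a single product with unknown demand. This holds with adversarial contexts, contextual elasticity and discontinuous demand together, and the rate is attained in polynomial time. Smoothness improves the exponent exactly as it does for a single product. The optimal dependence on the dimension remains open.

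\appendix
\section{Proof Details}

\subsection{Basic Facts and Proof of Lemma~\ref{lem:Lambda}}\label{app:basic}
We use two facts about revenue. First, with $s_k=k/K$,
\begin{equation}\label{eq:grid}
\OPT(x)\le\max_k s_kq_{s_k}(x)+2/K .
\end{equation}
If $p\ge0$ and $S_x(p)\ge1/K$, take $k=\lfloor KS_x(p)\rfloor$. Then $p\le q_{s_k}(x)\le1$, so $\Rev(x,p)\le s_kq_{s_k}(x)+1/K$. Every other price earns at most $1/K$, and $s_1q_{s_1}(x)\ge-1/K$.

Second, for $P\in[-1,1]$, $s\in(0,1]$ and $p\in\R$,
\begin{equation}\label{eq:short}
sP-\Rev(x,p)\le|S_x(p)-s|+\min\{2,(P-p)_+\},
\end{equation}
because the left side equals $(s-S_x(p))P+S_x(p)(P-\max\{p,\uy\})$.

\begin{proof}[Proof of Lemma~\ref{lem:Lambda}]
In models \eqref{eq:add}--\eqref{eq:ls}, the sum in \eqref{eq:Lambda} equals $\sup_x\sigma(x)(z(s_1)-z(s_K))=\sup_x(q_{s_1}(x)-q_{s_K}(x))\le2$.

For the other claims we use a barycentric spanner \citep{ak08}. Given a compact set $V$, choose a basis $v_1,\dots,v_l\in V$ of its span with the largest absolute determinant. By Cramer's rule, every $v\in V$ has coefficients in $[-1,1]$ in this basis. Hence every linear function $F$ that is nonnegative on $V$ satisfies $F(v)\le\sum_iF(v_i)$ on $V$.

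Let $f_k=q_{s_k}-q_{s_{k+1}}\ge0$, so that $\sum_kf_k(x)\le2$ for each $x$. If $\eta_s=\eta$ for all $s$, each $f_k$ is linear in $x/x^\top\eta$. So there are at most $d$ contexts $x^{(i)}$, independent of $k$, with $\sup_xf_k(x)\le\sum_if_k(x^{(i)})$. Summing over $k$ gives $\Lambda=2d$.

In general, $F_k(x)=(x^\top\eta_{s_k})(x^\top\eta_{s_{k+1}})f_k(x)$ is linear in $xx^\top$, and $f_k\le F_k\le\kappa^2f_k$. So there are at most $d^2$ contexts with $\sup_xf_k(x)\le\kappa^2\sum_if_k(x^{(i)})$ for all $k$. This gives $\Lambda=2\kappa^2d^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sns}}\label{app:sns}
Let $(\omega_t,A_t)$ be the state after $t$ updates. If fewer than $T$ updates occur, pad the sequence with steps that have $\alpha=0$ and leave the state unchanged. Define
\[
\Phi_t=\|\omega^*-\omega_t\|_{A_t}^2,\qquad
\Psi_t=\Phi_t-\lambda\ln\frac{\det A_t}{\det A_0},\qquad
\lambda=\frac{5\kappa}B=\frac1{4nL}\le1 .
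\]
Then $\Psi_0=\Phi_0\le1/4$.

\textbf{Step 1: the matrix.} Every step satisfies $\alpha\le1/2$, and $\phi\phi^\top/w^2\preceq A$. Hence $A$ stays positive definite. Since $|c|\le2$, we have $\|\phi\|\le3$. With $w\ge1/T$ this gives $A_t\preceq A_0+9T^3I=(1+36R^2T^3)A_0$. Therefore
\begin{equation}\label{eq:logdet}
\lambda\ln(\det A_t/\det A_0)\le\lambda nL=1/4 .
\end{equation}

\textbf{Step 2: quotes.} Consider an admissible query in a state with $\Phi\le1$. The cone used in the projection is convex and contains $\omega^*$. So $v=\omega^*-\tilde\omega$ satisfies $\|v\|_A^2\le\Phi$. Also $\phi^\top\tilde\omega=0$; if $b^\top\tilde\omega=0$, this holds because the cone forces $a^\top\tilde\omega=0$. It follows that
\begin{equation}\label{eq:quote}
\phi^\top v=\phi^\top\omega^*=(b^\top\omega^*)(\bar q-c).
\end{equation}
By Cauchy--Schwarz, $|\bar q-c|\le|\phi^\top v|\le w$. Claim (i) thus holds as long as $\Phi\le1$.

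\textbf{Step 3: one update.} Consider an update from a state with $\Phi\le1$, and mark the new state by primes. Put $u=\phi^\top v/w\in[-1,1]$. The new error is $v'=v-\alpha gA^{-1}\phi/w$. It satisfies $\|v'\|_A^2=\|v\|_A^2-2\alpha gu+\alpha^2g^2$ and $\phi^\top v'/w=u-\alpha g$. Hence
\begin{align*}
\Phi'&=\|v\|_A^2-2\alpha gu+\alpha^2g^2-\alpha\xi g(u-\alpha g)^2\\
&=\|v\|_A^2-\alpha gu(2+\xi u)+\alpha^2g^2(1+2\xi u-\alpha\xi g)
\ \le\ \Phi-\alpha X+4\alpha^2,
\end{align*}
where $X=gu(2+\xi u)$. With $Y=-\xi g$ we have $\det A'=(1+\alpha Y)\det A$, and $\ln(1+\alpha Y)\ge\alpha Y-\alpha^2$. Therefore
\begin{equation}\label{eq:onestep}
\Psi'\le\Psi-\alpha Z+5\alpha^2,\qquad Z=X+\lambda Y,\qquad|Z|\le4 .
\end{equation}

\textbf{Step 4: the drift.} We claim that, conditionally on the past,
\begin{equation}\label{eq:drift}
\E Z\ge\Delta/(2B).
\end{equation}
Write $\gamma_\pm=\gamma(c\pm w/B)$. By (U2),
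\[
\E X=\frac u2\big((2+u)\gamma_++(2-u)\gamma_-\big),\qquad \E Y=\frac{\gamma_--\gamma_+}2\ge0 .
\]
Both factors $2\pm u$ lie in $[1,3]$, and $u=(b^\top\omega^*)(\bar q-c)/w$ by \eqref{eq:quote}. We apply (U3) in three cases.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item If $q\ge c+w/B$, then $\gamma_\pm\ge0$ and $u\ge1/(2B)$. So $\E Z\ge\E X\ge u\Delta\ge\Delta/(2B)$.
\item If $q<c-w/B$, then $\gamma_\pm\le0$ and $u\le-1/(2B)$. So $\E Z\ge\E X\ge|u|\Delta\ge\Delta/(2B)$.
\item Otherwise $\gamma_-\ge0\ge\gamma_+$, so $\E Y=\Delta$. Moreover $|u|\le3\kappa/(2B)$, so $\E X\ge-3|u|\Delta\ge-9\kappa\Delta/(2B)$. Adding $\lambda\E Y=5\kappa\Delta/B$ gives \eqref{eq:drift}.
\end{itemize}

\textbf{Step 5: concentration.} Let $\tau$ be the first $t\le T$ with $\Phi_t>1$, or $\infty$ if there is none. Let
\[
W_t=\sum_{i\le\min\{t,\tau\}}\alpha_i\big(\E[Z_i\mid\text{past}]-Z_i\big).
\]
Each update in this sum starts from $\Phi\le1$, so its term has a conditional range of length at most $8\alpha_i$. By Hoeffding's lemma, $\exp(\rho W_t-8\rho^2\sum_{i\le\min\{t,\tau\}}\alpha_i^2)$ is a supermartingale for every $\rho>0$. Ville's inequality with $\rho=8L$ gives
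\[
\P\big[\max_tW_t\ge1/4\big]\le\exp\Big(-\frac\rho4+\frac{8\rho^2}{512L}\Big)=e^{-L}\le T^{-3}.
\]
Outside this event, sum \eqref{eq:onestep} and use \eqref{eq:logdet} and \eqref{eq:drift}. For all $t\le\min\{T,\tau\}$,
\[
\Phi_t+\frac1{2B}\sum_{i\le t}\alpha_i\Delta_i\le\frac14+\frac14+\frac14+\frac5{512L}<1 .
\]
Hence $\tau=\infty$, which gives (i). Taking $t=T$ gives (ii). \qed

\subsection{Proof of Lemma~\ref{lem:pair}}\label{app:pair}
For $j\in J$ let $G_j=P-p_j^-$. In the last branch, $G_j>1/K$ for all $j\in J$. The definition of $U_{k^*}$ gives $P\le c_j+w_j$, so
\begin{equation}\label{eq:G}
G_j\le2w_j\qquad(j\in J).
\end{equation}
Suppose that $p_{j-1}^->p_j^+$ whenever $j-1,j\in J$. Then
\[
G_{j-1}<G_j-2w_j/B\le(1-1/B)G_j .
\]
Also $G_{k^*-1}<P-c_{k^*}\le3$. Hence $G_{k^*-m}\le3(1-1/B)^{m-1}\le1/K$, a contradiction.

So some $j$ has $p_{j-1}^-\le p_j^+$. Since demand is non-increasing,
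\[
\big(S_{x_t}(p_{j-1}^-)-s_{j-1}\big)-\big(S_{x_t}(p_j^+)-s_j\big)\ge s_j-s_{j-1}=1/K .
\]
The left side is at most $2\Delta_{j-1}+2\Delta_j$. \qed

\subsection{Proof of Lemma~\ref{lem:flat}}\label{app:flat}
Let $\ell_i=\sup_x(q_{s_i}(x)-q_{s_{i+1}}(x))$ for $1\le i<K$. Let $\ell_0=\ell_K=2$, and let $\ell_i=0$ for all other integers $i$. Then $\sum_i\ell_i\le\Lambda+4$. Define
\[
M_k=\max_{\nu\in\{1,2,\dots\}}\ \frac1\nu\sum_{|i-k|\le\nu}\ell_i .
\]

\textbf{The sum.} We use the Hardy--Littlewood covering argument. Fix $M>0$. For each $k$ with $M_k\ge M$, take an integer interval $[k-\nu,k+\nu]$ attaining the maximum. It has at most $3\nu$ points, and $\nu$ is at most its $\ell$-mass divided by $M$. A minimal subfamily with the same union covers each integer at most twice. Therefore $\#\{k:M_k\ge M\}\le6(\Lambda+4)/M$. The $i$-th largest $M_k$ is thus at most $6(\Lambda+4)/i$. Summing over $i\le K$ proves the first claim.

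\textbf{The width.} Let $\nu=\lfloor2K\Delta_k\rfloor+1$, so that $|S_{x_t}(p_k^\pm)-s_k|<\nu/K$. Suppose first that $1\le k-\nu$ and $k+\nu\le K$. Then \eqref{eq:galois} gives $p_k^+\le q_{s_{k-\nu}}(x_t)$ and $p_k^->q_{s_{k+\nu}}(x_t)$, so
\[
2w_k/B=p_k^+-p_k^-\le\sum_{|i-k|\le\nu}\ell_i\le\nu M_k .
\]
Otherwise $[k-\nu,k+\nu]$ contains $0$ or $K$, and $\nu M_k\ge2$. In both cases $\min\{2,2w_k\}\le B\nu M_k$. \qed

\subsection{Completing the Proof of Theorem~\ref{thm:main}}\label{app:main}
\textbf{The good event.} Apply Lemma~\ref{lem:sns} to copy $k$ with $\omega^*=[\theta_{s_k};\eta_{s_k}]$. Its queries are admissible with target $q_{s_k}(x_t)$. It is updated only when $w_k>1/K\ge1/T$. In a single probe, $\gamma(p)=S_{x_t}(p)-s_k$ and the signal is $\Delta_k$. In a paired probe, $\gamma(p)=\frac12(S_{x_t}(p)-s_k)$ and the signal is $\Delta_k/2$. In both cases (U3) holds with $q=q_{s_k}(x_t)$, by \eqref{eq:galois}. Each copy uses at most three counters, one for its single probes and one for each pair containing it. So
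\[
\sum\alpha^2\le\frac{3(1+\ln T)}{1600L^2}\le\frac1{512L}.
\]
With probability at least $1-K/T^3$, the conclusions of the lemma hold for all copies.

Let $\mathrm{reg}_t\le2$ be the expected regret of round $t$ given the past and $x_t$, so that $\Reg=\E\sum_t\mathrm{reg}_t$. The complement of the good event contributes at most $2$. We bound $\sum_t\mathrm{reg}_t$ on the good event.

\textbf{Optimism.} For $j\le k$ we have $c_j+w_j\ge q_{s_j}(x_t)\ge q_{s_k}(x_t)$. Hence $U_k\ge q_{s_k}(x_t)$ and $P\in[-1,1]$. By \eqref{eq:grid}, $\OPT(x_t)\le s_{k^*}P+2/K$. An idle round therefore has $\mathrm{reg}_t\le(m+2)/K$. In every other round,
\begin{equation}\label{eq:opt}
\OPT(x_t)\le s_jP+(m+2)/K\qquad(j\in J).
\end{equation}

\textbf{Safe rounds.} Since $c_j-w_j\le q_{s_j}(x_t)$, the price $\max\{0,c_j-w_j\}$ earns at least $s_j(c_j-w_j)\ge s_jP-2/K$. Thus $\mathrm{reg}_t\le(m+4)/K$.

\textbf{Single probes.} By \eqref{eq:short} and \eqref{eq:opt}, $\mathrm{reg}_t\le(m+3)/K+\Delta_j$. If level $j$ receives $T_j\ge1$ single probes, their steps are all at least $\alpha(T_j)$. By Lemma~\ref{lem:sns}(ii), their signals add up to at most $2B/\alpha(T_j)=80BL\sqrt{T_j}$. By Cauchy--Schwarz, the total over all levels is at most $80BL\sqrt{KT}$.

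\textbf{Paired probes.} Suppose the pair $\{j-1,j\}$ is probed $T_j'\ge1$ times. Let $\Gamma_j$ be the sum of $\bar\Delta=\Delta_{j-1}+\Delta_j$ over these rounds. Lemma~\ref{lem:sns}(ii), applied to both copies, gives $\Gamma_j\le320BL\sqrt{T_j'}$. Lemma~\ref{lem:pair} gives $T_j'\le2K\Gamma_j$. Together,
\begin{equation}\label{eq:Gamma}
\Gamma_j\le2(320BL)^2K .
\end{equation}
In each such round $1\le2K\bar\Delta$. So for $k\in\{j-1,j\}$, \eqref{eq:G} and Lemma~\ref{lem:flat} give
\[
\min\{2,P-p_k^-\}\le\min\{2,2w_k\}\le4BKM_k\bar\Delta .
\]
Average \eqref{eq:short} over $k'$ and $\xi$, and use \eqref{eq:opt}:
\[
\mathrm{reg}_t\le\frac{m+2}K+\Big(\frac12+2BK(M_{j-1}+M_j)\Big)\bar\Delta .
\]
By \eqref{eq:Gamma} and Lemma~\ref{lem:flat}, the sum of the last term over all paired probes is at most
\[
2(320BL)^2K\Big(\frac K2+4BK\sum_kM_k\Big)=O(B^3L^3\Lambda K^2).
\]
Adding the four kinds of rounds gives \eqref{eq:roadmap}. \qed

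\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
We may assume that $T$ exceeds a constant depending on $\beta$ and on $H$ or $H_0$.

\textbf{Smooth-link instances satisfy Assumption~\ref{as:smooth}.} Let $S$ be the link, $f=-S'$, and $\mathcal S=\{S(v):f(v)\ge H_0^{-2}\}$. An optimal price $p^*\in(0,1]$ exists by continuity. Put $v^*=(p^*-\mu(x))/\sigma(x)$ and $s^*=S(v^*)\ge\OPT(x)\ge1/H_0$. The first-order condition gives $f(v^*)=\sigma(x)s^*/p^*\ge H_0^{-2}$. So $s^*\in\mathcal S$ and $p^*=q_{s^*}(x)$.

The density $f$ is H\"older continuous with exponent $\min\{\beta-1,1\}$ and constant $H_0$. Hence $f\ge H_0^{-2}/2$ on an interval of fixed length centered at any $v$ with $f(v)\ge H_0^{-2}$. The image of this interval under $S$ contains an interval of fixed length centered at $S(v)$. There $z=S^{-1}$ is $\beta$-smooth with a fixed bound on its derivatives and H\"older constant, by the inverse function theorem. Since $q_s(x)=\mu(x)+\sigma(x)z(s)$, every level in $\mathcal S$ is regular for some $H=H(\beta,H_0)$.

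\textbf{Demand is not flat near a regular level.} If $s$ is within $1/(2H)$ of a regular level, then for all $x$ and $p$,
\begin{equation}\label{eq:growth}
|S_x(p)-s|\ge\delta/(2H),\qquad\text{where }\delta=\min\{1,|p-q_s(x)|\}.
\end{equation}
Indeed, if $p\le q_s(x)$, then $q_{s+\delta/(2H)}(x)\ge q_s(x)-\delta/2\ge p$. If $p>q_s(x)$, then $q_{s-\delta/(2H)}(x)\le q_s(x)+\delta/2<p$. Now apply \eqref{eq:galois}.

\textbf{Cells.} A \emph{cell} consists of a finite set of levels, nodes $\tau_1,\dots,\tau_r\in(0,1]$, and known weights $\pi_l(s)$ with $\sum_l|\pi_l(s)|\le C_0$, where $C_0\ge1$. Fix $\zeta\in[1/T,1]$. A cell is \emph{valid} if each of its levels $s$ is within $1/(2H)$ of a regular level and satisfies
\[
\Big|q_s(x)-\sum_{l=1}^r\pi_l(s)q_{\tau_l}(x)\Big|\le\zeta\qquad\text{for all }x\in\cX .
\]
Each cell has one copy of SNS, with dimension $n=(r+1)d$ and radius $(r+1)C_0R$ in place of $R$. In this subsection $L$, $B$ and $\alpha(i)$ are given by \eqref{eq:const} for these values. Writing $\eta$ for the common value of $\eta_s$, the query for level $s$ and the hidden vector are
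\[
a=\tfrac1{C_0}[\pi_1(s)x_t;\dots;\pi_r(s)x_t;0],\qquad b=[0;\dots;0;x_t],\qquad
\omega^*=[C_0\theta_{\tau_1};\dots;C_0\theta_{\tau_r};\eta].
\]
The target is $\sum_l\pi_l(s)q_{\tau_l}(x_t)$, so the queries of a valid cell are admissible.

\textbf{The algorithm.} There are $K\le T$ cells, all initially active with deficit $0$. In each round, post $0$ if no cell is active. Otherwise proceed as follows.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Get a quote $(c,w)$ for every level $s$ of every active cell. Select the cell and level with the largest \emph{promise} $V_t=s\min\{1,c+w+\zeta\}$. Suppose this is the $i$-th selection of that cell.
\item If $w\le2B\zeta$, post $\max\{0,c-w-\zeta\}$. Otherwise draw a uniform sign $\xi$, post $c+\xi w/B$, and run $\textbf{Update}(\alpha(i),\xi,D_t-s)$ with the selected quote.
\item Add $V_t-p_tD_t$ to the cell's deficit. Retire the cell if its deficit exceeds
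\[
Q(i)=6B\zeta i+800HB^2L\sqrt i .
\]
\end{enumerate}

\begin{lemma}\label{lem:cells}
Suppose that for each $x$, some valid cell has a level within $1/T$ of a regular optimal level of $x$. Then $\Reg=O(B\zeta T+HB^2L\sqrt{KT})$.
\end{lemma}
\begin{proof}
Consider a valid cell. Its updates are admissible with $\gamma(p)=S_{x_t}(p)-s$ and $q=q_s(x_t)$, because they occur only when $\zeta<w/(2B)$. Suppose the conclusions of Lemma~\ref{lem:sns} hold for it. Then $|q_s(x_t)-c|\le w+\zeta$ for all its quotes.

In a round without a probe, the promise exceeds the expected revenue by at most $2w+2\zeta\le6B\zeta$. In a round with a probe, one of $c\pm w/B$ is at distance at least $w/B$ from $q_s(x_t)$. So \eqref{eq:growth} gives $\Delta\ge\min\{1,w/B\}/(4H)$. By \eqref{eq:short}, the promise then exceeds the expected revenue by at most
\[
\Delta+\zeta+\min\{2,2w\}\le\zeta+9BH\Delta .
\]
Over the first $i$ selections of the cell, the signals add up to at most $80BL\sqrt i$. Since $p_tD_t\in[-1,1]$, the Azuma--Hoeffding inequality shows that over these selections the realized revenue is at least the sum of its conditional means minus $\sqrt{2iL}$, except with probability $e^{-L}\le T^{-3}$. In that case the deficit is at most $Q(i)$. By a union bound over cells and $i$, with probability at least $1-2/T$ all valid cells give correct intervals and are never retired.

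On this event $V_t\ge\OPT(x_t)-2H/T$ in every round, because $s\mapsto sq_s(x)$ is $2H$-Lipschitz near a regular level. Any cell, valid or not, that is selected $i$ times ends with deficit at most $Q(i)+2$. Therefore
\[
\sum_t\big(\OPT(x_t)-p_tD_t\big)\le2H+6B\zeta T+800HB^2L\sqrt{KT}+2K .
\]
The complementary event adds at most $4$ to the expectation.
\end{proof}

\textbf{Part (i).} Let $K=\lceil T^{1/(2\beta+1)}\rceil$ and $r=\lceil\beta\rceil$. The levels of cell $k$ are the multiples of $1/T$ in $((k-1)/K,k/K]$. Its nodes are $\tau_l=(k-1+l/r)/K$, and its weights are the Lagrange polynomials of these nodes, so $C_0$ depends only on $r$. Set $\zeta=(1+C_0)HK^{-\beta}$. For large $T$ we have $\zeta\in[1/T,1]$ and $1/K+1/T\le1/(2H)$.

Let $s^*$ be a regular optimal level, and take a cell with a level within $1/T$ of $s^*$. Its whole interval is within $1/(2H)$ of $s^*$. On this interval, each map $s\mapsto q_s(x)$ is within $HK^{-\beta}$ of a Taylor polynomial of degree $r-1$. Interpolation reproduces that polynomial, so the interpolation error is at most $\zeta$, and the cell is valid. Lemma~\ref{lem:cells} now gives regret $\tO(\kappa d\,K^{-\beta}T+\kappa^2d^2\sqrt{KT})$, as claimed.

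\textbf{Part (ii).} The set $\mathcal S$ and the function $z$ are now known. Use one cell, whose levels form a $1/T$-net of $\mathcal S$ consisting of $O(T)$ points of $\mathcal S$. Take the nodes $1/3$ and $2/3$, with weights
\[
\pi_1(s)=\frac{z(s)-z(2/3)}{z(1/3)-z(2/3)},\qquad\pi_2(s)=\frac{z(1/3)-z(s)}{z(1/3)-z(2/3)} .
\]
These levels and weights are tabulated in advance. The interpolation is exact because $q_s(x)$ is affine in $z(s)$. The numerators are at most $2H_0$ in absolute value, by Assumption~\ref{as:bounded} and $\sigma\ge1/H_0$. The denominator is at least $1/(3H_0)$, because $S$ is $H_0$-Lipschitz. So we may take $C_0=12H_0^2$. Apply Lemma~\ref{lem:cells} with $K=1$ and $\zeta=1/T$.

In both parts a round needs $O(T)$ quotes of $O(d^2)$ operations each. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\textbf{A base curve.} Let $\chi:[0,\infty)\to[0,1]$ be non-decreasing and $C^\infty$, with $\chi(v)\le v$ everywhere and equality on $[3/8,3/4]$. Require also $\chi=0$ on $[0,2/7]$ and $\chi=1$ on $[2,\infty)$. Put $S_0(p)=\chi(1/(4p))$ for $p>0$ and $S_0(p)=1$ otherwise. This is the $C^\infty$ survival function of a law on $[1/8,7/8]$. It satisfies $pS_0(p)\le1/4$, with equality on $[1/3,2/3]$.

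\textbf{Perturbations.} For $K\ge8$, split $[0.4,0.6)$ into consecutive intervals $I_1,\dots,I_K$ of length $h=1/(5K)$. Fix a $C^\infty$ function $\psi:\R\to[0,1]$ supported in $(0,1)$ with $\psi(1/2)=1$. Define
\[
S_j(p)=S_0(p)+\epsilon\,\psi\big((p-0.4)/h-j+1\big),\qquad\epsilon=a_0K^{-\beta}.
\]
Since $S_0'\le-9/16$ on $[1/3,2/3]$, we can choose the constant $a_0\in(0,1/10]$ so that $S_j'\le-1/4$ there. The $S_j$ are then survival functions, and they are $\beta$-smooth uniformly in $j$ and $K$. So are their quantile functions $q^j_s$ for $s\in(3/8,3/4)$. Under $S_j$, the best revenue is at least $1/4+0.4\epsilon$, while prices outside $I_j$ earn at most $1/4$. In particular, the optimal levels lie in $[5/12,5/8]$.

\begin{lemma}\label{lem:block}
Let $T_0\le K^{2\beta+1}$, and let $\mathcal J\subset\{1,\dots,K\}$ have at least $K/2$ elements. For every randomized algorithm there is $j\in\mathcal J$ such that its regret over $T_0$ rounds against $S_j$ is at least $\epsilon T_0/5$.
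\end{lemma}
\begin{proof}
Let $n_j$ count the prices in $I_j$, and let $\E_j$ denote expectation under $S_j$. Some $j\in\mathcal J$ has $\E_0n_j\le2T_0/K\le T_0/4$. The curves $S_0$ and $S_j$ differ only on $I_j$, by at most $\epsilon$, and there both lie in $[3/8,3/4]$. By the chain rule, the KL divergence between the transcripts under $S_0$ and $S_j$ is at most $6\epsilon^2\E_0n_j$. By Pinsker's inequality, their total variation distance is at most $\sqrt{6\epsilon^2T_0/K}\le\sqrt6\,a_0\le1/4$. Hence $\E_jn_j\le T_0/2$, and the regret is at least $0.4\epsilon T_0/2$.
\end{proof}

We apply this lemma to consecutive blocks of rounds, each with its own context. Once the curves of the earlier blocks are fixed, their history serves as internal randomness for the algorithm in the next block. So the lemma selects a hard curve for each block in turn. Leftover rounds repeat the last context and have nonnegative expected regret.

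\textbf{Part (i).} Use $d$ blocks of length $T_0=\lfloor T/d\rfloor$, with the standard basis vectors as contexts. Let $K=\max\{8,\lceil T_0^{1/(2\beta+1)}\rceil\}$. The selected curves $S_{j_1},\dots,S_{j_d}$ form a linear quantile instance with $\theta_s=(q_s^{j_i})_{i\le d}$ and $\eta_s=(1,\dots,1)$. By the properties above, it satisfies Assumption~\ref{as:smooth}. The regret is at least $d\epsilon T_0/5$, which has the stated order. For $d=1$, take $\theta=0$, $\eta=1$ and link $S_{j_1}$ in \eqref{eq:add}--\eqref{eq:ls}.

\textbf{Part (ii).} Take the constant context $1$, link $S_0$, $\eta=1$ and $\theta=\pm\delta$, where $\delta$ is a small constant times $T^{-1/2}$. The demand curves are $S_\pm(p)=S_0(p\mp\delta)$, and $pS_\pm(p)\le1/4\pm\delta S_\pm(p)$. The prices $1/3+\delta$ and $2/3-\delta$ show that the optimal revenues are at least $1/4+3\delta/4$ and $1/4-3\delta/8$ respectively. So at any price $p$, the two one-round regrets add up to at least
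\[
\delta\big(3/8-S_+(p)+S_-(p)\big)\ge\delta/4 .
\]
A nonnegative function on $\R$ with bounded second derivative has a Lipschitz square root. Applying this to $S_0$ and $1-S_0$, the two laws of $D_t$ have Hellinger affinity at least $1-C\delta^2$ at every price, for a constant $C$. The transcript laws $\P_\pm$ therefore have affinity at least $(1-C\delta^2)^T\ge1/2$. Le Cam's inequality gives $\int\min\{d\P_+,d\P_-\}\ge1/8$. The two regrets thus add up to at least $T\delta/32$.

\textbf{Part (iii).} Take $\beta=1$, and let $K$ be the largest even integer with $K^4\le T$. Use $K/2$ blocks of length $K^3$, with contexts $x^{(i)}=\frac12(1,i/K,i^2/K^2)$. Apply Lemma~\ref{lem:block} with $\mathcal J$ equal to the set of indices not yet used. This gives \emph{distinct} indices $j_1,\dots,j_{K/2}$ such that the regret against the curves $S_{j_i}$ is at least $a_0K^3/10=\Omega(T^{3/4})$.

It remains to approximate these curves within model \eqref{eq:model}. Define
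\[
q_s(x^{(i)})=q_s^0+\sum_{l=1}^{K/2}\frac{q_s^{j_l}-q_s^0}{1+T^2(i-l)^2}.
\]
The function $q^j$ differs from $q^0$ only at levels in the interior of $S_0(I_j)$, and these intervals are disjoint. So at each level at most one summand is nonzero. On each of these intervals, $s\mapsto q_s(x^{(i)})$ is a convex combination of two decreasing $4$-Lipschitz functions that agree at the endpoints. Elsewhere it equals $q^0$. It is therefore a quantile function. The intervals have total length at most $5/24$, so \eqref{eq:Lambda} holds with $1+4\cdot\frac5{24}\le2$.

For fixed $s$, $q_s(x^{(i)})$ is a ratio of two polynomials of degree at most two in $i$, and hence of two linear functions of $x^{(i)}$. The denominator is at least $1$. Both it and the coefficient vectors are $O(T^2K^2)$, so Assumption~\ref{as:model} holds with $\kappa=R=T^3$ for large $T$.

Finally, $|q_s(x^{(i)})-q_s^{j_i}|\le T^{-2}$ for all $s$. Since the $S_j$ are uniformly Lipschitz, the demand at $x^{(i)}$ is within $O(T^{-2})$ of $S_{j_i}$ at every price. Each one-round regret thus changes by $O(T^{-2})$, and the law of the transcript changes by $O(1/T)$ in total variation. The total regret changes by $O(1)$ and remains $\Omega(T^{3/4})$. \qed

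\end{document}
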